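# Minimax Lag Estimation for Randomly Timed Multivariate Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic question about two longitudinal responses is whether one runs ahead of the other, and by how much. Maximizing a lagged dynamical correlation requires many measurements per subject, and we show that it can reverse the direction of a delay even for fully observed curves. We study instead the unique time shift that makes the cross-covariance symmetric. Such a symmetry arises when both responses carry a common signal with a fixed delay. Under bounded fourth moments and random measurement times with known densities, this lag can be estimated at rate $n^{-1/2}$ from $n$ subjects with *one* noisy measurement per response. Neither stationarity nor smoothness is needed. Our main result is the minimax rate with $N$ measurements per response, for $\log N=o(n^{1/4})$, when the curves have smoothness at least $H$ and their common signal has smoothness exactly $H$. The rate is $n^{-1/2}N^{-2/(4H+1)}$ for $H>1/4$, $N^{-1}(n\log n)^{-1/2}$ for $H=1/4$, and $(nN^2)^{-1/(4H+1)}$ for $H<1/4$. One estimator attains it without knowledge of $H$. We also find the minimax rate for a Gaussian subclass, and show that the design densities may be unknown when $H>1/2$.

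KEY WORDS: Adaptive estimation; Asynchronous design; Cross-covariance; Dynamical correlation; Sparse functional data; Time delay.

## 1. INTRODUCTION

Longitudinal studies often record several responses on each subject, and the order in which these responses move can matter as much as the strength of their association. In the hemodialysis study analyzed by Dubin and Müller (2005), C-reactive protein appeared to lead albumin by about twelve days. This figure came from smoothing each subject's data, shifting one curve against the other, and maximizing the absolute dynamical correlation. No sampling theory was given for the maximizer, and the method was not recommended for subjects with only three or four measurements.

For stationary time series, a delay is classically read from the phase of the cross-spectrum (Hamon and Hannan, 1974; Knapp and Carter, 1976). High-frequency theory for a single pair of paths covers semimartingales (Hoffmann, Rosenbaum, and Yoshida, 2013), noisy Brownian motions (Koike, 2017), and processes driven by fractional Brownian motion (Chiba, 2019). Point processes are treated by Shiotani, Hayashi, and Koike (2026). For samples of subjects, the closest work is that of Carroll, Müller, and Kneip (2021), who obtain root-$n$ estimates of shifts between the components of fully observed curves. The effect of the number of measurements is well understood for means and covariances (Cai and Yuan, 2011; Zhang and Wang, 2016). We know of no corresponding theory for lags.

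This article provides such a theory. A pure delay makes the cross-covariance symmetric after a shift, so every antisymmetric contrast gives an estimating equation for the lag. With random times of known density, these equations are exactly unbiased at every resolution, and no curve has to be reconstructed. We show that uniqueness of the shift and bounded fourth moments already give root-$n$ estimability. Under matching upper and lower smoothness conditions we then determine the minimax rate, from one measurement per response to subexponentially many. Unlike the rates for means and covariances, it does not level off at $n^{-1/2}$ as the design becomes dense.

Several ingredients have antecedents. Shifted symmetric cross-covariances appear in spatial statistics (Li and Zhang, 2011), and locating a center of symmetry is a classical semiparametric problem (Stone, 1975). Our high-frequency contrasts are tapered cross-spectral statistics. Rates faster than $n^{-1/2}$ are familiar for cusps (Ibragimov and Has'minskii, 1981), as is the exponent $4H+1$ for quadratic functionals (Bickel and Ritov, 1988).

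The lag is defined in Section 2, and Section 3 contains the estimators and the main result. Section 4 treats unknown smoothness, unknown designs, and derivatives. Design implications and limitations are discussed in Section 5. All proofs are in the Appendix.

## 2. DEFINING THE LAG

Subjects $i=1,\dots,n$ carry independent copies $(f_{i1},f_{i2})$ of a pair of measurable random curves $(f_1,f_2)$ on $[0,1]$, with unknown mean functions $\mu_1,\mu_2$. We observe the times $T_{ikr}$ and the values
$$Y_{ikr}=f_{ik}(T_{ikr})+e_{ikr},\qquad k=1,2,\quad r=1,\dots,N.$$
Write $\|X\|_p=(E|X|^p)^{1/p}$. The following is assumed throughout, for a constant $L\ge1$.

**(C0)** The curve pairs, times, and errors are mutually independent. The $T_{ikr}$ have density $g_k\ge1/L$ on $[0,1]$. For each $k$ the errors are identically distributed, with mean zero and variance at most $L^2$. Also $\sup_t\|f_k(t)\|_4\le L$.

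The $g_k$ are known except in Section 4.2. Let $G(s,t)=\operatorname{cov}\{f_1(s),f_2(t)\}$, let $\mathcal V=[-1/4,1/4]$ be the range of shifts, and put $I_v=(0,1)\cap(-v,1-v)$. Call $v\in\mathcal V$ an *axis* if
$$G_v(s,t)=G(s,t+v)$$
is symmetric almost everywhere on $I_v^2$. We say that the pair *has lag* $\tau$ if $|\tau|<1/4$ and $\tau$ is the only axis. A positive lag means that $f_1$ leads.

The motivating model is
$$f_1(t)=\mu_1(t)+a_1+b_1Z(t)+U_1(t),\qquad f_2(t)=\mu_2(t)+a_2+b_2Z(t-\tau)+U_2(t).\tag{1}$$
Here $Z,U_1,U_2$ are independent centered processes, which are also independent of the subject's centered levels $a_k$ and gains $b_k$. Then
$$G_\tau(s,t)=\operatorname{cov}(a_1,a_2)+E(b_1b_2)\operatorname{cov}\{Z(s),Z(t)\},$$
so $\tau$ is an axis whatever the laws of the three processes.

Maximizing a correlation need not recover this delay. Let $\rho(v)$ be the lagged dynamical correlation with uniform weight on $[1/4,3/4]$. This is the expected cosine of the angle between $f_1$ and $f_2(\cdot+v)$ on that interval, after removing mean functions and time averages.

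**Proposition 1.** For every $|\tau|<1/4$ and $\eta>0$ there is a Gaussian pair of the form (1), with twice continuously differentiable paths and lag $\tau$, such that $|\rho(v)|<\rho(1/4)$ for all $v\in\mathcal V$ with $v\le1/4-\eta$.

To measure asymmetry, fix $w\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, zero elsewhere, and equal to one on $[0.1,0.9]$. Put $w_v(t)=w(t)w(t+v)$. For a smooth kernel $\kappa$, define
$$\kappa_v(s,t)=\kappa(s,t-v)w_v(s)w_{-v}(t),$$
$$\Psi(\kappa,v)=\iint\kappa_vG=\iint\kappa(s,t)w_v(s)w_v(t)G_v(s,t)\,ds\,dt.\tag{2}$$
If $\kappa$ is antisymmetric, (2) vanishes at every axis. Let $D(v)$ be the sequence of the values (2) for the kernels $(s^at^b-s^bt^a)/(a!\,b!)$, with integers $0\le a<b$. Its Euclidean norm is denoted by $\|D(v)\|$.

**Theorem 1.** If the pair has lag $\tau$, then $D'(\tau)\ne0$, and for some $\ell>0$,
$$\|D(v)\|\ge\ell|v-\tau|,\qquad v\in\mathcal V.\tag{3}$$

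Thus uniqueness of the axis supplies the nondegeneracy that would ordinarily be a separate assumption.

## 3. LAG ESTIMATION

### 3.1 One measurement per response suffices

Let $M_{ik}$ be the signed measure with mass $Y_{ikr}/\{Ng_k(T_{ikr})\}$ at each $T_{ikr}$, and let $\bar M_k$ be its average over subjects. An unbiased estimate of (2) is
$$\hat\Psi(\kappa,v)=\frac1{n-1}\sum_{i=1}^n\iint\kappa_v(s,t)\,d(M_{i1}-\bar M_1)(s)\,d(M_{i2}-\bar M_2)(t).\tag{4}$$
Form $\hat D(v)$ from (4), and let $\hat\tau_0$ minimize $\|\hat D(v)\|$ over $\mathcal V$.

**Theorem 2.** Suppose the pair has lag $\tau$, and let $\ell$ be as in (3). For all $n\ge2$ and $N\ge1$,
$$E(\hat\tau_0-\tau)^2\le C/(\ell^2n),\tag{5}$$
where $C$ depends only on $L$ and $w$. For fixed $N$, $n^{1/2}(\hat\tau_0-\tau)$ has a centered normal limit.

### 3.2 The minimax rate

Fine features of the common signal locate the lag more accurately. Fix $H>0$, put $m=\lfloor H\rfloor+1$, and let $\Delta_h^m$ be the $m$th forward difference with step $h$. Write $x_k=f_k-\mu_k$ and $\mathcal Fu(\omega)=\int u(t)e^{-i\omega t}dt$.

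**(C1)** $\|\Delta_h^mx_k(t)\|_4\le Lh^H$ whenever $[t,t+mh]\subset[0,1]$.

**(C2)** The pair has lag $\tau$ and satisfies (3). For some constant $|c_0|\le L^2$, the kernel $G_\tau-c_0$ is nonnegative definite or nonpositive definite on $I_\tau^2$.

**(C3)** For $0<h\le1/(20m)$,
$$\Big|\int_{0.4}^{0.6}\operatorname{cov}\{\Delta_h^mf_1(t),\Delta_h^mf_2(t+\tau)\}\,dt\Big|\ge\ell h^{2H}.$$

**(C4)** The curves are jointly Gaussian, and for all $u\in L^2[0,1]$,
$$\operatorname{var}\Big(\int uf_k\Big)\le L^2\int|\mathcal Fu(\omega)|^2(1+|\omega|)^{-2H-1}d\omega.$$

Let $\mathcal P_0$ be the class of laws satisfying (C0)–(C3), and $\mathcal P_1$ the subclass that also satisfies (C4). In model (1) the definiteness in (C2) is automatic, and (C3) says that the common signal is present and no smoother than $H$. Ornstein–Uhlenbeck processes, with $H=1/2$, and more generally Matérn processes satisfy the bound in (C4).

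For $\gamma\in\{0,1\}$, set
$$\epsilon_\gamma=\begin{cases}(nN^2)^{-1/(4H+1)},&H<1/4,\\[2pt] N^{-1}\{n\log(nN^\gamma)\}^{-1/2},&H=1/4,\\[2pt] n^{-1/2}N^{-(2+\gamma)/(4H+1+\gamma)},&H>1/4.\end{cases}\tag{6}$$

The estimator combines contrasts from dyadic frequency bands. Fix a smooth $\phi\ge0$, supported in $[1/2,2]$, such that the functions $\phi_j(\omega)=\phi(2^{-j}\omega)$ satisfy $\sum_{j\ge0}\phi_j^2=1$ on $[1,\infty)$. Let $F_j(v)$ and $\hat F_j(v)$ be (2) and (4) for the kernel
$$\frac1{2\pi}\int\phi_j^2(\omega)e^{-i\omega(s-t)}d\omega,$$
whose imaginary part is antisymmetric. Define
$$s_j^2=2^{-(4H+\gamma)j}+\frac{2^j}{N^2},\qquad\pi_j=\frac{2^{(1-2H)j}}{s_j^2},\qquad\beta_j=\pi_j^2s_j^2,\qquad B_J=\sum_{j=0}^J\beta_j.$$
Here $\beta_j$ represents one subject's information about $\tau$ in band $j$. Let $J_*$ be the smallest $J\ge0$ with $nB_J\le4^J$, and put
$$S_J(v)=\Big(\frac n{B_J}\Big)^{1/2}\sum_{j=0}^J\pi_j\operatorname{Im}\hat F_j(v).$$
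The estimate $\hat\tau$ minimizes, over $\mathcal V$,
$$Q(v)=n^{1/2}\|\hat D(v)\|+\sum_{J=0}^{J_*}\frac{|S_J(v)|}{(1+J_*-J)^2}.\tag{7}$$
Coarse levels exclude distant shifts, while fine levels supply the precision. Our main result follows; its positive constants depend only on $H,L,\ell,w,\phi$.

**Theorem 3.** Let $H>0$, $\gamma\in\{0,1\}$, $n\ge3$, and $N\ge1$.

(a) For every law in $\mathcal P_\gamma$ and every $x\ge1$,
$$P(|\hat\tau-\tau|>x\epsilon_\gamma)\le C\{x^{-1/3}+n^{-1/2}\log^2(nN)\}.$$

(b) If $L$ is large enough and $\ell$ small enough, depending only on $H$ and $w$, then every estimator $\check\tau$ satisfies
$$\sup_{\mathcal P_\gamma}P(|\check\tau-\tau|\ge c\,\epsilon_\gamma)\ge1/4.$$
This holds already for uniform designs. For $\gamma=1$ it holds within one family, independent of $n$ and $N$, in which $\tau$ is the only unknown.

For these classes, $\epsilon_\gamma$ is therefore the minimax rate in probability whenever $n\to\infty$ and $\log N=o(n^{1/4})$. At Brownian smoothness it is $n^{-1/2}N^{-2/3}$ on $\mathcal P_0$ and $n^{-1/2}N^{-3/4}$ on $\mathcal P_1$. For $H\le1/4$ it is faster than $n^{-1/2}$ even when $N=1$.

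## 4. EXTENSIONS TO UNKNOWN SMOOTHNESS, UNKNOWN DESIGNS, AND DERIVATIVES

### 4.1 Unknown smoothness

Split the subjects into two halves, and put $\Lambda=n^{1/2}N^2$. For each integer $1\le j<\log_2\Lambda$, define $H_j>0$ by $2^{(4H_j+1)j}=\Lambda$. Compute the minimizer $\hat\tau_j$ of (7) from the first half, using $H_j$ in place of $H$. With $\hat F_j$ computed from the second half, let $\hat\jmath$ be the largest $j$ for which
$$|\hat F_j(\hat\tau_j)|\ge t_j:=(2^j/\Lambda)^{1/2},\tag{8}$$
with $\hat\jmath=1$ if there is none. The estimate $\tilde\tau=\hat\tau_{\hat\jmath}$ uses none of $H,L,\ell$.

**Theorem 4.** Fix $\gamma\in\{0,1\}$. For every $H,L,\ell$ and every sequence $N=N_n$ with $\log N=o(n^{1/4})$, we have $\tilde\tau-\tau=O_p(\epsilon_\gamma)$ uniformly over $\mathcal P_\gamma$.

In particular, adaptation costs no logarithmic factor.

### 4.2 Unknown design densities

Set aside $\lfloor n/2\rfloor$ subjects, who provide $n_0=\lfloor n/2\rfloor N$ times per response. Divide $[0,1]$ into $\lceil nN/\log^2(nN)\rceil$ bins of equal length $b$. For the remaining subjects, replace $1/g_k(T_{ikr})$ by $b(n_0+1)/(q+1)$, where $q$ counts the set-aside times of response $k$ in the same bin. Then move each mass of $M_{ik}$ to an independent uniform point of its bin, and compute (4) from these subjects.

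**Theorem 5.** For the modified estimates, with $n\ge4$, Theorems 3(a) and 4 remain true if $H>1/2$. The bound (5) remains true, with $C$ depending also on $\alpha$, if $\|x_k(s)-x_k(t)\|_4\le L|s-t|^\alpha$ for some $\alpha>1/2$.

The densities need no smoothness.

### 4.3 Derivatives and matching times

A lag between derivatives of orders $\nu_1,\nu_2$ is defined through $\partial_s^{\nu_1}\partial_t^{\nu_2}G$. Suppose $G$ has continuous derivatives up to these orders on $[0,1]^2$. Integration by parts replaces $\kappa_v$ in (4) by $(-1)^{\nu_1+\nu_2}\partial_s^{\nu_1}\partial_t^{\nu_2}\kappa_v$, and Theorems 1 and 2 hold with the same proofs. No derivative of a trajectory is estimated.

If both responses are measured at the same $N\ge2$ independent random times, assign $\lfloor N/2\rfloor$ different visits to each response. All the upper bounds then apply, even if errors at the same visit are correlated.

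## 5. DISCUSSION

The rate (6) shows how to spend a fixed total of $nN$ measurements. On $\mathcal P_0$, increasing $N$ at the expense of $n$ improves the rate when $H<3/4$ and worsens it when $H>3/4$. On $\mathcal P_1$ the dividing value is $H=1$. For smooth curves in these classes, one measurement per response is thus a rate-optimal allocation, although no individual curve can then be recovered.

Irregular timing plays an essential role, as in alias-free sampling (Shapiro and Silverman, 1960). Suppose all subjects share one finite schedule, and $\tau$ is not a difference of two scheduled times. Polynomial interpolation then gives a $Z$ for which $(Z(t),Z(t-\tau))$ reproduces any given values on the schedule. Without further restrictions, the data cannot exclude this $\tau$.

The results concern a delay common to all subjects, with measurement times independent of the curves. Subject-specific delays, or signals with different delays, can leave the cross-covariance without an axis and are not covered. Optimal constants, unknown designs for $H\le1/2$, and numerical performance remain to be studied.

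## APPENDIX

Constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### A.1. Proof of Proposition 1.

Let $\xi,\zeta$ be independent standard normal variables, and set
$$f_1(t)=\xi t^2,\qquad f_2(t)=\xi(t-\tau)^2+A\zeta(1/2-t)_+^3.$$
Then $G_v(s,t)=s^2(t+v-\tau)^2$ is symmetric only for $v=\tau$. At $v=1/4$ the last term of $f_2$ vanishes on the window. Hence $\rho(1/4)$ is the correlation of two strictly increasing functions, so it is positive and free of $A$.

For $v\le1/4-\eta$, the centered version of $(1/2-v-t)_+^3$ has norm bounded away from zero on the window. As $A\to\infty$, the cosine therefore converges almost surely, uniformly in such $v$, to $\operatorname{sign}(\xi\zeta)$ times a deterministic function. This limit has mean zero, and bounded convergence gives $\sup_{v\le1/4-\eta}|\rho(v)|\to0$. □

### A.2. Proof of Theorem 1.

For the polynomial kernels, $\sup|\partial_v^r\kappa_v|\le C_r(1+b)^r/(a!\,b!)$, so $D$ is smooth. A bounded function of compact support is determined by its moments. Thus $D(v)=0$ exactly when $v$ is an axis, and by compactness (3) follows once $D'(\tau)\ne0$.

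Write
$$\Psi(\kappa,v)=\iint\kappa(s,t+\tau-v)\,w_v(s)\,w_v(t+\tau-v)\,G_\tau(s,t)\,ds\,dt,$$
and differentiate at $v=\tau$, with $\kappa$ antisymmetric. Differentiating the two subscripts produces an antisymmetric function supported in the closure of $I_\tau^2$, which integrates to zero against $G_\tau$. What remains is
$$-\iint\partial_t\{\kappa(s,t)w_\tau(s)w_\tau(t)\}\,G_\tau(s,t)\,ds\,dt.$$

Suppose $D'(\tau)=0$. Polynomials are dense in $C^1([0,1]^2)$, and $w_\tau>0$ on $I_\tau$. Hence $\iint G_\tau\,\partial_t\psi=0$ for every antisymmetric $\psi\in C_c^\infty(I_\tau^2)$. Exchanging $s$ and $t$ gives $\iint G_\tau(\partial_t-\partial_s)\psi=0$. For symmetric $\psi$ this last equation holds automatically. So $(\partial_t-\partial_s)G_\tau=0$ as a distribution, and $G_\tau$ is almost everywhere a function of $s+t$ on $I_\tau^2$.

Choose $v\in\mathcal V$ with $v>\tau$ if $\tau\ge0$, and $v<\tau$ otherwise. Then $I_v\subset I_\tau$ and $I_v+v\subset I_\tau+\tau$. It follows that $G_v$ is also a function of $s+t$ on $I_v^2$. Thus $v$ is a second axis, a contradiction. □

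### A.3. Proof of Theorem 2.

For a bounded kernel $\psi$ on $[0,1]^2$, let $\theta(\psi)=\iint\psi G$, and let $\hat\theta(\psi)$ be (4) with $\psi$ in place of $\kappa_v$. Put $y_k=f_{1k}-f_{2k}$ and
$$d_0=\operatorname{sd}\Big\{\iint\psi(s,t)y_1(s)y_2(t)\,ds\,dt\Big\},\qquad d_2=\Big(\iint|\psi|^2\Big)^{1/2},$$
$$d_1=\sup_s\Big\|\int\psi(s,t)y_2(t)dt\Big\|_4+\sup_t\Big\|\int\psi(s,t)y_1(s)ds\Big\|_4.$$

**Lemma 1.** $\|\hat\theta(\psi)-\theta(\psi)\|_2\le Cn^{-1/2}(d_0+N^{-1/2}d_1+N^{-1}d_2)$.

*Proof.* The estimate is an unbiased U-statistic with kernel $\frac12\iint\psi\,d(M_{11}-M_{21})\,d(M_{12}-M_{22})$. Its variance is at most $2/n$ times the variance of this kernel (Hoeffding, 1948).

Write $M_{1k}-M_{2k}=y_k\,dt+\varrho_k$. Given the curves, $\varrho_1$ and $\varrho_2$ are independent, and
$$E\Big\{\Big|\int u\,d\varrho_k\Big|^2\,\Big|\,\text{curves}\Big\}\le\frac1N\int|u|^2W_k,\qquad\sup_t\|W_k(t)\|_2\le C,\tag{A.1}$$
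with $W_k=L(f_{1k}^2+f_{2k}^2+2L^2)$. Expand the double integral into four terms. The term in $(y_1,y_2)$ has standard deviation $d_0$. By (A.1) and Cauchy–Schwarz, each mixed term has second moment at most $Cd_1^2/N$. Applying (A.1) twice bounds the second moment of the last term by
$$N^{-2}\iint|\psi(s,t)|^2E\{W_1(s)W_2(t)\}\,ds\,dt\le Cd_2^2/N^2.\qquad□$$

Each of $d_0,d_1,d_2$ is at most $C\sup|\psi|$. Apply the lemma to $\partial_v^r\kappa_v$ for $r=0,1,2$, and sum over the polynomial kernels. With the inequality
$$\sup_v\|u(v)\|\le\|u(\tau)\|+\int\|u'(v)\|\,dv,\tag{A.2}$$
valid on any interval containing $\tau$, this yields
$$E\sup_v\|\hat D(v)-D(v)\|^2+E\sup_v\|\hat D'(v)-D'(v)\|^2\le C/n.\tag{A.3}$$
Since $\ell|\hat\tau_0-\tau|\le\|D(\hat\tau_0)\|\le2\sup_v\|\hat D(v)-D(v)\|$, we obtain (5).

With probability tending to one, $\hat\tau_0$ is an interior point and $\langle\hat D(\hat\tau_0),\hat D'(\hat\tau_0)\rangle=0$. By (5) and (A.3),
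$$\hat\tau_0-\tau=-\langle\hat D(\tau),D'(\tau)\rangle/\|D'(\tau)\|^2+o_p(n^{-1/2}).$$
For fixed $N$ the leading term is a centered U-statistic with a fixed square integrable kernel, so it is asymptotically normal. □

### A.4. Bounds within frequency bands.

Call a smooth function that vanishes outside $(0,1)$ a *taper*. We use only $w_v$ and its derivatives and difference quotients in $v$. Their derivatives of each order are uniformly bounded. Let $P_j$ denote a Fourier multiplier $\chi(2^{-j}\omega)$, where $\chi$ is a fixed smooth function supported in $1/2\le|\omega|\le2$.

**Lemma 2.** Under (C1), for each such taper $a$,
$$\sup_t\|P_j(ax_k)(t)\|_4+\big\|\,\|P_j(ax_k)\|_{L^2(\mathbb R)}\big\|_4\le C2^{-Hj}.$$

*Proof.* Put $h=2^{-j}$. If $[t,t+2mh]\subset[0,1]$, every term in the Leibniz expansion of $\Delta_h^{2m}(ax_k)(t)$ has at least $m$ differences on one of its factors. Otherwise all the points involved lie within $2mh$ of the complement of $(0,1)$, so that $|a|\le Ch^m$ at each of them. In both cases $\|\Delta_h^{2m}(ax_k)(t)\|_4\le Ch^H$, and the difference vanishes outside $[-2m,1]$.

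The function $\chi(\omega)(e^{i\omega}-1)^{-2m}$ is smooth with compact support. Hence $P_j(ax_k)$ is the convolution of this difference with a function of bounded $L^1$ norm. Minkowski's inequality gives both bounds. □

Write $s_{j1}=2^{-(2H+\gamma/2)j}$ and $s_{j2}=2^{j/2}/N$, so that $s_j^2=s_{j1}^2+s_{j2}^2$.

**Lemma 3.** On $\mathcal P_\gamma$, for $r=0,1$, $v\in\mathcal V$, and any coefficients $p_j\ge0$,
$$\Big\|\sum_{j\le J}p_j\partial_v^r(\hat F_j-F_j)(v)\Big\|_2\le\frac{C2^{rJ}}{n^{1/2}}\Big[\sum_{j\le J}p_j\{s_{j1}+(s_{j1}s_{j2})^{1/2}\}+\Big(\sum_{j\le J}p_j^2s_{j2}^2\Big)^{1/2}\Big].$$

*Proof.* Take $r=0$. The kernel in Lemma 1 is $a(s)b(t)\sum_jp_j\chi_j(s-t+v)$, where $a,b$ are tapers and convolution with $\chi_j$ is a multiplier of type $P_j$. The bands have bounded overlap, so Plancherel's identity gives $d_2^2\le C\sum p_j^22^j$. Lemma 2 gives $d_1\le C\sum p_j2^{-Hj}$, and $2^{-Hj}N^{-1/2}\le(s_{j1}s_{j2})^{1/2}$.

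The $j$th term in $d_0$ is $p_j$ times an inner product $\langle X,X'\rangle$ of translates of $P_j(ay_1)$ and $P_j(by_2)$. By Lemma 2 its standard deviation is at most $C2^{-2Hj}$, as required for $\gamma=0$.

For $\gamma=1$, recall that multiplication by a taper is bounded on the Sobolev space of order $-H-1/2$. By (C4), the covariance operator of $(X,X')$ therefore has norm $\lambda\le C2^{-(2H+1)j}$. The Gaussian Poincaré inequality gives
$$\operatorname{var}\langle X,X'\rangle\le C\lambda\,E(\|X\|_{L^2}^2+\|X'\|_{L^2}^2)\le C2^{-(4H+1)j}.$$
Thus $d_0\le C\sum p_js_{j1}$ in both cases.

For $r=1$, differentiation either replaces a taper by another taper, or replaces $\chi_j$ by $2^j$ times a kernel of the same type. The same argument applies. □

From now on take $G_\tau-c_0$ nonnegative definite; the other case follows by changing the sign of $f_2$. Define
$$\Gamma(\omega)=\frac1{2\pi}\iint w_\tau(s)w_\tau(t)\{G_\tau(s,t)-c_0\}e^{-i\omega(s-t)}ds\,dt,\qquad A_j=\int\phi_j^2\,\Gamma.$$
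The function $\Gamma$ is bounded, even, and nonnegative.

**Lemma 4.** On $\mathcal P_0$, we have $|F_j(v)|\le C2^{-2Hj}$ and
$$F_j(v)=\int\phi_j^2(\omega)e^{-i\omega(v-\tau)}\Gamma(\omega)\,d\omega+r_j+O(|v-\tau|2^{-2Hj}),\tag{A.4}$$
where $r_j$ is real and $|r_j|\le C2^{-2mj}$. There is also a constant $j_0$ such that any $j_0$ consecutive levels include a *good* level, meaning one with $A_j\ge c2^{-2Hj}$.

*Proof.* We have
$$F_j(v)=\frac1{2\pi}\int\phi_j^2(\omega)e^{-i\omega v}\,E\big\{\mathcal F(w_vx_1)(\omega)\,\overline{\mathcal F(w_{-v}x_2)(\omega)}\big\}\,d\omega.$$
Lemma 2 gives the first bound. Applied to difference quotients of the tapers, it also shows that replacing $w_{\pm v}$ by $w_{\pm\tau}$ costs $O(|v-\tau|2^{-2Hj})$. After this replacement, the expression is the integral in (A.4) with $\Gamma+c_0|\mathcal Fw_\tau|^2/(2\pi)$ in place of $\Gamma$. The rapid decay of $\mathcal Fw_\tau$ proves (A.4). In particular, $A_j\le C2^{-2Hj}$.

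By Plancherel's identity, $\int|e^{i\omega h}-1|^{2m}\Gamma(\omega)\,d\omega$ is the integral along the diagonal of $w_\tau(s)w_\tau(t)\{G_\tau(s,t)-c_0\}$, differenced $m$ times in each argument. This diagonal is nonnegative, and $w_\tau=1$ on $[0.35,0.65]$. For $h=2^{-l}\le1/(20m)$, condition (C3) thus gives
$$\ell2^{-2Hl}\le C2^{-2ml}+C\sum_{j\ge0}\min\{1,2^{2m(j-l)}\}A_j.$$
Since $m>H>0$, there is a constant $l_0$ such that, for $l\ge l_0$, the first term and the terms with $|j-l|>l_0$ total at most half of the left side. Some level within $l_0$ of $l$ is therefore good. □

### A.5. Proof of Theorem 3(a).

*Weights.* Let $K=N^{2/(4H+1+\gamma)}$ and $R_J=nB_J4^{-J}$. The number $\beta_j$ lies between one half of and all of
$$\min\{2^{(2+\gamma)j},\,N^22^{(1-4H)j}\},$$
and the first entry is the minimum exactly when $2^j\le K$. Hence $R_J\ge n/2$ for $2^J\le K$. For $2^J>K$ we have $\beta_{J+d}\le2^{d+1}\beta_J$, and so $R_{J+d}\le5\cdot2^{-d}R_J$. It follows that $J_*$ is finite, $2^{J_*}>K$, and
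$$R_J\ge c\min(n,2^{J_*-J})\quad(J<J_*),\qquad R_J\le5\cdot2^{J_*-J}\quad(J\ge J_*).\tag{A.5}$$
By minimality, $4^{J_*}\asymp nB_{J_*}$. For $H<1/4$, $H=1/4$, and $H>1/4$, the order of $B_{J_*}$ is respectively
$$N^22^{(1-4H)J_*},\qquad N^2\log(2^{J_*+1}/K),\qquad K^{2+\gamma}.$$
Solving gives $2^{-J_*}\asymp\epsilon_\gamma$. In particular, $J_*\le C\log(nN)$.

*Noise.* Let $S_J^0$ be $S_J$ with $F_j$ in place of $\hat F_j$. Take $p_j=\pi_j=\beta_j^{1/2}/s_j$ in Lemma 3. The bracket there is at most
$$2\sum_{j\le J}\beta_j^{1/2}\min\{1,(s_{j1}/s_{j2})^{1/2}\}+B_J^{1/2}\le CB_J^{1/2}.$$
The last step holds because $\beta_j\asymp2^{(2+\gamma)j}$ up to $2^j=K$, while beyond that point $s_{j1}/s_{j2}$ is below one and decreases geometrically. Thus $S_J-S_J^0$ has root mean square at most $C$, and its derivative has root mean square at most $C2^J$. By (A.2) and (A.3), the variable
$$\Xi=n^{1/2}\sup_v\|\hat D-D\|+\sum_{J\le J_*}(1+J_*-J)^{-2}\sup_{|v-\tau|\le2^{-J-1}}|S_J-S_J^0|$$
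satisfies $E\Xi\le C$. Since $D(\tau)=0$ and $S_J^0(\tau)=0$, we have $Q(\hat\tau)\le Q(\tau)\le\Xi$.

*Signal.* Let $\delta=|v-\tau|\le2^{-J-1}$. On the support of $\phi_j$, $j\le J$, we have $\omega\delta\le1$ and hence $\sin(\omega\delta)\ge2^{j-2}\delta$. By (A.4),
$$\Big|\sum_{j\le J}\pi_j\operatorname{Im}F_j(v)\Big|\ge\delta\Big(c\sum_{j\le J,\ j\text{ good}}\beta_j-C\sum_{j\le J}2^{-j}\beta_j\Big).$$
Neighboring $\beta_j$ are comparable, so the first sum is at least $cB_J$ once $J\ge j_0$. Since $\beta_j\le8^j$, the second sum is at most $2^{-l}B_J+4^l$ for every $l\ge0$, and a large $B_J$ forces $J\ge j_0$. Choosing $l$ and then a constant $C_0$ large, we get $|S_J^0(v)|\ge c(nB_J)^{1/2}\delta$ whenever $B_J\ge C_0$. If $B_J<C_0$, use (3) instead. In either case,
$$n^{1/2}\|D(v)\|+|S_J^0(v)|\ge c(nB_J)^{1/2}\delta.\tag{A.6}$$

*Conclusion.* We may assume that $x$ exceeds a large constant. If $|\hat\tau-\tau|>x\epsilon_\gamma$, choose $J$ with $2^{-J-2}<|\hat\tau-\tau|\le2^{-J-1}$. Then $0\le J<J_*$, and $d=J_*-J$ satisfies $2^d\ge cx$. Combining $Q(\hat\tau)\le\Xi$ with (A.6) and (A.5) gives
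$$\Xi\ge\frac{c\min(n^{1/2},2^{d/2})}{(1+d)^2}\ge c\min\Big\{\frac{n^{1/2}}{\log^2(nN)},\,x^{1/3}\Big\}.$$
Markov's inequality completes the proof. □

### A.6. Proof of Theorem 3(b).

*Construction.* Take uniform times, standard normal errors, and
$$f_1=Z+U_1,\qquad f_2=Z(\cdot-\tau)+U_2,\qquad|\tau|\le1/8.$$
Here $Z,U_1,U_2$ are independent centered stationary Gaussian processes with covariance function $\sigma(u)=\sum_{l\ge1}\lambda_l\cos(2\pi lu)$. The block $2^j\le l<2^{j+1}$ has total weight $2^{-2Hj}$. This weight is spread equally over the first $2^{\gamma j}$ frequencies of the block if $2^j\le K$, and over the whole block otherwise. For $\gamma=1$ the spectrum does not depend on $n$ or $N$.

*Membership in the class.* The block totals give $\sum_l\lambda_l|\sin(\pi lh)|^{2m}\le Ch^{2H}$. For $h\le1/(20m)$, the block with $1/4<2^{j+1}h\le1/2$ gives the reverse bound. Hence (C0), (C1), and (C3) hold.

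The kernel $G_\tau(s,t)=\sigma(s-t)$ is nonnegative definite. If $\tau+\delta$ is an axis, then $\sigma(u-\delta)=\sigma(u+\delta)$ for $|u|<3/4$, which covers a full period. Since $\lambda_1=1$ and $|\delta|\le3/8$, this forces $\delta=0$. The same is true for all spectra in the $\ell^1$ closure of our family, which is compact. By Theorem 1,
$$\Big\|\int_0^1D'\{\tau+u(v-\tau)\}\,du\Big\|$$
is a positive continuous function of $(\lambda,\tau,v)$ on a compact set. This gives (3) with a common $\ell$, and hence (C2).

If $\gamma=1$, then $\operatorname{var}(\int uf_k)\le C\sum_ll^{-2H-1}|\mathcal Fu(2\pi l)|^2$. As $u$ is supported in $[0,1]$, the function $\mathcal Fu$ equals its convolution with a fixed Schwartz function. Therefore
$$|\mathcal Fu(2\pi l)|^2\le C\int|\mathcal Fu(\omega)|^2(1+|\omega-2\pi l|)^{-2H-3}d\omega,$$
and summation gives (C4).

*Divergence.* Compare $\tau=0$ with $\tau=\delta$. For centered normal laws with covariance matrices $\Sigma_0,\Sigma_1\succeq I$, the Kullback–Leibler divergence is at most its symmetrized version,
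$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2.\tag{A.7}$$
Reveal the Fourier coefficients of $f_1,f_2$ in the blocks with $2^j\le K$, which can only increase the divergence. At a frequency $l$ with $\lambda_l>0$, the four coefficients divided by $\lambda_l^{1/2}$ have a covariance matrix with diagonal blocks $2I$. Its off-diagonal block is a rotation through $2\pi l\tau$. By (A.7), this frequency contributes at most $Cl^2\delta^2$, so block $j$ contributes at most $C\beta_j\delta^2$.

Subtract the revealed components from the measurements. The residuals are independent of these components. Given the times, they are normal with covariance at least $I$, and only the cross-covariances depend on $\tau$. Averaging (A.7) over the times and using Parseval's identity bounds their contribution by
$$CN^2\sum_{2^j>K}2^{-(4H+1)j}\min(1,4^j\delta^2)\le C\sum_{2^j>K}\beta_j\min(4^{-j},\delta^2).$$

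Take $\delta=x2^{-J_*}$ with $0<x\le1/8$. By (A.5), the divergence for $n$ subjects is at most
$$C\Big\{x^2+\sum_{d\ge1}2^{-d}\min(1,4^dx^2)\Big\}\le Cx.$$
For a small constant $x$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator then errs by at least $\delta/2\asymp\epsilon_\gamma$ with probability at least $1/4$. □

### A.7. Proof of Theorem 4.

Put $j^\circ=(\log_2\Lambda)/(4H+1)$, so that
$$2^{-2Hj}/t_j=2^{(2H+1/2)(j^\circ-j)}.$$
By Lemma 4, there is a constant $d>j_0$ with two properties for large $n$. First, $\sup_v|F_j(v)|<t_j/2$ for $j>j^\circ+d$. Second, some level $j'\in[j^\circ-d,\,j^\circ-d+j_0]$ has $A_{j'}\ge2t_{j'}$.

If $|j-j^\circ|\le d$, then $|H_j-H|\le C/\log(nN)$. Using $H_j$ thus changes the weights at all levels up to $C\log(nN)$ by bounded factors. By (A.5), it changes $J_*$ by a bounded amount. The argument in A.5 uses only the orders of these positive weights, so
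$$\max_{|j-j^\circ|\le d}|\hat\tau_j-\tau|=O_p(\epsilon_\gamma).\tag{A.8}$$
From (6), $2^{j^\circ}\epsilon_\gamma\to0$. Hence (A.4) gives $F_{j'}(\hat\tau_{j'})=A_{j'}+o_p(t_{j'})$.

Condition on the first half of the sample. For $j\ge j^\circ-d$, Lemma 3 bounds the root mean square of $(\hat F_j-F_j)(\hat\tau_j)$ by $Cn^{-1/4}t_j$. All these errors are below $t_j/4$, except with probability at most $Cn^{-1/2}\log\Lambda\to0$. So, with probability tending to one, (8) holds at $j'$ and fails above $j^\circ+d$. Then $|\hat\jmath-j^\circ|\le d$, and (A.8) applies. All bounds are uniform over $\mathcal P_\gamma$. □

### A.8. Proof of Theorem 5.

By Marchaud's inequality, a bounded function with $m$th differences $O(h^H)$ is Hölder continuous of every order below $\min(H,1)$ (DeVore and Lorentz, 1993, Chap. 2). Apply this to $E\{\zeta x_k(t)\}$ with $\|\zeta\|_{4/3}\le1$. It shows that (C1) with $H>1/2$ implies the stated Hölder condition, up to a constant. The upper bounds used the estimation error only through Lemma 1, so it suffices to recover that lemma.

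Fix a response. Let bin $l$ have probability $p_l\ge b/L$ and set-aside count $q_l$, and put $z_l=p_l(n_0+1)/(q_l+1)$. The multinomial formula gives
$$Ez_l=1-(1-p_l)^{n_0+1},\qquad Ez_l^2\le1+3/(n_0p_l).$$
The second bound uses
$$\frac1{(q+1)^2}\le\frac1{(q+1)(q+2)}+\frac3{(q+1)(q+2)(q+3)}.$$
For $l\ne l'$, $Ez_lz_{l'}$ equals $(n_0+1)/(n_0+2)$ times the probability that $n_0+2$ trials hit both bins. Since $n_0p_l\ge c\log^2(nN)$, we obtain
$$E(z_l-1)^2\le C/(n_0b),\qquad|E(z_l-1)(z_{l'}-1)|\le C/n_0.$$
The step function $z$ with values $z_l$ therefore satisfies $E|\int u(z-1)|^2\le Cn_0^{-1}\int|u|^2$.

Given the curves and the set-aside times, $M_{1k}-M_{2k}$ has mean $z\bar y_k\,dt$, where $\bar y_k$ is the $g_k$-weighted average of $y_k$ on each bin. Moreover,
$$\sup_t\|\bar y_k(t)-y_k(t)\|_4\le Cb^\alpha\le C(nN)^{-1/2}.$$
Hence the measure
$$\varrho_k'=\{(z-1)\bar y_k+(\bar y_k-y_k)\}\,dt$$
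satisfies (A.1) with $nN$ in place of $N$, and with $W_k=C\bar y_k^2+2nN(\bar y_k-y_k)^2$. The sampling fluctuation about $z\bar y_k\,dt$ satisfies (A.1) as stated, with $W_k$ a multiple of the bin average of its earlier value, because $Ez_l^2\le C$ and $b/p_l\le L$. The two responses remain independent given the curves.

The bounds on the three remainder terms in Lemma 1 used only (A.1) and this independence. Conditioning on the set-aside times, we conclude that the expected conditional variance of $\hat\theta(\psi)$ obeys the same bound as before. The conditional bias is half the conditional mean of the three remainder terms formed with $\varrho_1',\varrho_2'$. By Jensen's inequality, its root mean square is at most $C\{(nN)^{-1/2}d_1+(nN)^{-1}d_2\}$. This recovers Lemma 1. □
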